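# Limits of the Uncoded and Layered Schemes for Gaussian and Binary Source Coding with Broadcast Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Boche and Geitz studied two ways for a helper to broadcast side information to the receivers of a lossy source code: uncoded transmission and a layered separation-based scheme. We identify limits of both. For Gaussian sources with any nonzero correlation, a strictly degraded Gaussian channel and matched bandwidth, the uncoded helper is optimal if and only if the sender's description needs at most one layer. For a doubly symmetric binary source, with a lossless strong receiver and a zero-capacity channel to the weak receiver, no finite-letter extension of the layered inner bound gives the whole region. When the weak receiver's Hamming distortion lies in $[1/6,1/2)$, we find exactly the bandwidths at which the single-letter bound is tight.

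## I. Introduction

A Gaussian source can be sent optimally over a bandwidth-matched Gaussian channel without coding [1]. The same holds for broadcasting two correlated Gaussian sources over a range of signal-to-noise ratios [2].

Chen, Boche and Geitz [3] brought this question to source coding with a helper. A sender describes $S$ to two receivers over a common noiseless link, and a helper who observes $T$ reaches them over a degraded broadcast channel. They gave a layered inner bound for separation-based helpers and proved it tight when both reconstructions are lossless. For a Gaussian source with $T=S$, they compared separation with an uncoded helper, which turns the model into the Heegard–Berger problem [4], [5]. They did not determine when the uncoded helper is optimal, or whether the inner bound stays tight when the weak receiver tolerates errors.

We settle the first question for every nonzero correlation. We answer the second in the negative for doubly symmetric binary sources, however weakly correlated. The binary example is a case of robust distributed source coding [6]. Berger and Yeung [7] treated a related case in which the lossless source belongs to the encoder whose message may be missing.

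The closest earlier counterexamples to quantize-and-bin coding use algebraic structure [8] or sources that nearly have a common part [9], [10]. Our examples need neither. Multi-letter extensions have also been used to improve on the Han–Kobayashi [11] and Marton [12] bounds. We borrow multiplicative perturbations from [13], the testing of Gaussian optimality by perturbation from [14], [15], and negatively correlated description noises from [16]. The new ingredient is a weak dither that the two encoders extract from their own observations and that is almost invisible in the side information.

*Notation.* Logarithms are natural. We write $h_b$ for binary entropy, $h$ for differential entropy, $p*q=p+q-2pq$, and $\|A\|^2=\mathbb E[A^2]$.

## II. Definitions

We use the model of [3]. The pairs $(S_i,T_i)$ are i.i.d. The sender maps $S^n$ to a message $M$ of rate $R$. The helper maps $T^n$ to the input $X^l$ of a memoryless channel $P_{Y|X}P_{Z|Y}$, with $l/n\to\rho$. The weak receiver estimates $S^n$ from $(M,Z^l)$ within distortion $D_1$, and the strong receiver does so from $(M,Y^l)$ within $D_2$. Their channel capacities are $C_1$ and $C_2$.

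**Definition 1.** For given $(D_1,D_2,\rho)$, $R^*$ is the infimum of achievable rates. The infimum over separation-based helpers is $R_{Se}$.

**Definition 2** ([3, Definition 5]). The region $\mathcal R^{in}_{Se}$ consists of the quadruples $(R,D_1,D_2,\rho)$ satisfying
$$\begin{aligned}
&R> I(U_1;S|V_1)+I(U_2;S|U_1,V_2),\\
&I(V_1;T)\le\rho I(W;Z),\\
&I(V_1;T)+I(V_2;T|U_1,V_1)\le\rho I(W;Z)+\rho I(X;Y|W)
\end{aligned}$$
for some finite-alphabet law $P_{ST}P_{U_1U_2|S}P_{V_2|T}P_{V_1|V_2}P_{WX}P_{YZ|X}$ under which a function of $(U_1,V_1)$ meets $D_1$ and a function of $(U_1,U_2,V_2)$ meets $D_2$.

**Definition 3.** Apply Definition 2 to $(S^k,T^k)$, normalize per source letter, and take the closed convex hull. The least rate in this region at $(D_1,D_2,\rho)$ is $R^{(k)}$.

Theorem 2 of [3] and time sharing give $R_{Se}\le R^{(k)}$ for every $k$.

**Definition 4.** In the *Gaussian case*, $S$ and $T$ are jointly Gaussian with zero means, unit variances and correlation $\nu\ne0$. Distortion is squared error, $\rho=1$, and the expected input power is at most $P>0$. The channel is $Y=X+N_2$, $Z=Y+N_1$, with independent $N_j\sim\mathcal N(0,\sigma_j^2)$ and $\sigma_j^2>0$. The least rate with the uncoded helper $X=\sqrt P\,T$ is $R_U$. Put
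$$D_1^*=1-\frac{\nu^2P}{P+\sigma_1^2+\sigma_2^2},\qquad D_2^*=1-\frac{\nu^2P}{P+\sigma_2^2},\qquad u_j=\Big[\frac1{D_j}-\frac1{D_j^*}\Big]^+ .$$
Thus $u_j$ is the precision that receiver $j$ still needs after uncoded transmission.

## III. Main Results

With an uncoded helper, the sender uses two distinct layers exactly when $0<u_1<u_2$. This is also the exact condition for that helper to be suboptimal.

**Theorem 1.** *In the Gaussian case with $D_1,D_2>0$, we have $R^*=R_U$ if and only if $u_1=0$ or $u_1\ge u_2$. When this holds,*
$$R^*=\max_{j=1,2}\tfrac12\log^+(D_j^*/D_j).\tag{1}$$

**Remark 1.** The substance of the theorem is the case $|\nu|<1$. If $T=S$, the helper can recompute the sender's quantizer and send the quantization error uncoded, as in the hybrid schemes of [17], and this attains (1). A noisy helper cannot recompute the quantizer.

*Sketch of the construction:* With a coarse layer $U_1$ generated from a fine layer $U_2$, the sender's rate is $I(U_2;S|Y)+I(U_1;Y|Z)$. The coarse layer is charged only for what it shares with the side information. It can therefore carry a pattern almost free of charge if the pattern is hard to detect from $(U_1,Y)$. Since $T$ is less noisy than $Y$, some such patterns are far more visible to the helper. The encoders use one as a shared dither to make their noises negatively correlated. The proof is in Sections IV and V.

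The improvement cannot in general be obtained by power control or another linear map.

**Corollary 1.** *In the Gaussian case, suppose that $0<u_1<u_2$ and*
$$(1-\nu^2)^2P^2\le\sigma_2^2(\sigma_1^2+\sigma_2^2),\qquad D_1\big(1/D_2^*-1/D_1^*\big)\ge4 .$$
*Then the least rate over all linear helpers $X^n=BT^n$ of all blocklengths equals $R_U$, and so exceeds $R^*$.*

One such point is $\nu^2=0.9$, $P=1$, $\sigma_1^2=10$, $\sigma_2^2=0.01$, $D_1=0.6$, $D_2=0.05$. The proof is in Section VI.

We next turn to the layered scheme. Under Hamming distortion it is optimal among separation-based schemes at $D_1=D_2=0$ [3, Corollary 2]. The following result shows that this fails for positive $D_1$.

**Theorem 2.** *Let $S$ be a uniform bit, and let $T$ be its output through a binary symmetric channel with crossover probability $0<p<1/2$. Use Hamming distortion with $0<D_1<1/2$ and $D_2=0$. Let the channel be discrete with $C_1=0$, and put $r=\rho C_2$ and $r^*=h_b(p*D_1)$.*

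1. *If $r=0$ or $r\ge r^*$, then $R_{Se}=R^{(1)}$.*
2. *If $0<r<r^*$ and $D_1\ge\frac{1-2p}{6-4p}$, then $R_{Se}<R^{(1)}$. The condition on $D_1$ holds for every $p$ when $D_1\ge1/6$.*
3. *For every $k$ there is $\eta>0$ such that $R_{Se}<R^{(k)}$ whenever $r^*-\eta<r<r^*$.*

*Each strict inequality persists for $C_1>0$ if $\rho C_1$ is below a positive threshold depending on $(p,D_1,r,k)$.*

The proof is in Section VII and Appendix A.

**Remark 2.** The gains certified by these proofs are strict but can be very small. We do not determine the optimal rates where the two schemes fail.

## IV. Quadratic Gaussian Case When $\rho=1$

After scaling, we may assume $P=1$ and $\nu>0$. The one-receiver converse in [3, Remark 2], which is Oohama's argument [18], gives
$$R^*\ge\frac12\log^+\frac{1-\nu^2+\nu^2e^{-2C_j}}{D_j}=\frac12\log^+\frac{D_j^*}{D_j},\qquad j=1,2.\tag{2}$$
There are three cases.

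*1) $u_1=0$.* The weak receiver needs no description. A Wyner–Ziv code for the strong receiver meets (2) with $j=2$.

*2) $u_1>0$ and $u_1\ge u_2$.* A Wyner–Ziv code for the weak receiver meets (2) with $j=1$. The strong receiver decodes it too and obtains distortion $(1/D_2^*+u_1)^{-1}\le D_2$.

*3) $0<u_1<u_2$.* With $X=T$, the variables $S-Y-Z$ form a jointly Gaussian Markov chain. The formula of Tian and Diggavi [5], quoted in [3, Section IV], gives
$$R_U=\frac12\log\frac{D_1^*}{D_2\big(1+D_1(1/D_2^*-1/D_1^*)\big)}=\frac12\log\frac{(1+u_1D_1^*)(1+u_2D_2^*)}{1+u_1D_2^*}.\tag{3}$$

The first two cases prove the "if" part of Theorem 1 and formula (1). It remains to beat (3).

## V. Proof of Theorem 1

Assume $0<u_1<u_2$. A symbol-by-symbol helper produces memoryless degraded side information. The direct part of the Heegard–Berger theorem [4], extended to continuous alphabets by quantization as in [19], then applies. For any chain $U_1-U_2-S-Y-Z$ with finite second moments, it achieves the rate
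$$I(U_1;S|Z)+I(U_2;S|U_1,Y)=h(U_2|Y)-h(U_2|S)+h(U_1|Z)-h(U_1|Y)\tag{4}$$
with the distortions of any linear estimates from $(U_1,Z)$ and $(U_2,Y)$.

### A. The construction

Let $P_0$ be the Gaussian law with
$$X=T,\qquad U_2=S+N',\qquad U_1=U_2+N,$$
where $N'$ and $N$ are independent centered Gaussian noises of variances $1/u_2$ and $\tau=1/u_1-1/u_2>0$. Under $P_0$, define
$$s=\operatorname{Var}(U_2|T)=1-\nu^2+\frac1{u_2},\qquad v_0=\frac{s\tau}{s+\tau},\qquad v=\operatorname{Var}(U_2|U_1,Y).$$
We have $1/v=1/\tau+1/(D_2^*+1/u_2)$ and $D_2^*>1-\nu^2$. Hence
$$v>v_0.\tag{5}$$

For a large frequency $t$, put $\omega=t\tau/(s+\tau)$ and $\theta=ts/(s+\tau)$. Then $\omega+\theta=t$ and $\omega^2s+\theta^2\tau=v_0t^2$. Define
$$f=\tfrac12\Big[\sin\big(\omega U_2-(\theta+1)N\big)-e^{-(2\theta+1)\tau/2}\sin\big(\omega U_2-\theta N\big)\Big],$$
so that $|f|\le1$. The identities
$$\mathbb E_0\sin(x-aN)=e^{-a^2\tau/2}\sin x,\qquad \mathbb E_0[N\sin(x-aN)]=-a\tau e^{-a^2\tau/2}\cos x$$
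give
$$\mathbb E_0[f|U_2]=0,\qquad \mathbb E_0[Nf|U_2]=-\tfrac\tau2e^{-(\theta+1)^2\tau/2}\cos\omega U_2.\tag{6}$$

The new law $P_1$ differs from $P_0$ in two ways:

- The sender's density of $U_1$ given $U_2$ is multiplied by $1+f$. By (6), it remains a conditional density.
- The helper sends $X=\sqrt{1-\epsilon^2}\,T+\epsilon\,\xi$, where $\xi=\cos(\omega\nu T)$ and $\epsilon>0$ is small.

The power constraint holds because $\mathbb E[T\xi]=0$ and $|\xi|\le1$. All constants in $O(\cdot)$ below are independent of $t$ and $\epsilon$.

### B. Second moments

The function $f$ is odd under a joint sign change of $(S,T,U_2,N)$, so the second moments of these four variables are unchanged. The law of $(S,T,U_2)$ is unchanged and $\xi$ is even, so $\xi$ is orthogonal to $S$, $T$ and $U_2$.

Since $\mathbb E_0[\cos\omega U_2|T]=e^{-\omega^2s/2}\xi$, equation (6) gives
$$\kappa:=\mathbb E_1[NX]=-\tfrac\tau2\,\epsilon\beta\,\mathbb E[\xi^2]\le-\tfrac\tau4\epsilon\beta,\tag{7}$$
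where we used $\mathbb E[\xi^2]\ge1/2$ and set
$$\beta=e^{-(\omega^2s+(\theta+1)^2\tau)/2}=e^{-v_0t^2/2-O(t)}.\tag{8}$$
Thus $\mathbb E[U_1Y]$ and $\mathbb E[U_1Z]$ each change by $\kappa+O(\epsilon^2)$. Every other second moment of $(S,U_2,U_1,Y,Z)$ changes by $O(\epsilon^2)$.

### C. Visibility of the dither

The phases in $f$ are $(t+1)U_2-(\theta+1)U_1$ and $tU_2-\theta U_1$. Under $P_0$, the variable $U_2$ given $(U_1,Y)$ is Gaussian with variance $v$. Therefore
$$\big|\mathbb E_0[f|U_1,Y]\big|\le e^{-vt^2/2}.$$

Let $\Lambda$ be the ratio of the new density of $Y$ given $T$ to the old one. The mean shift $\delta(T)=(\sqrt{1-\epsilon^2}-1)T+\epsilon\xi$ satisfies $\delta^2\le2\epsilon^2(1+T^2)$. Hence
$$\mathbb E_0(\Lambda-1)^2=\mathbb E\,e^{\delta^2/\sigma_2^2}-1=O(\epsilon^2).$$
The density ratio of $(U_1,Y)$ is $1+\mathbb E_0[f+(1+f)(\Lambda-1)\,|\,U_1,Y]$. Relative entropy is at most the $\chi^2$ divergence, so
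$$\Delta:=D\big(P_{1,U_1Y}\,\|\,P_{0,U_1Y}\big)\le2e^{-vt^2}+O(\epsilon^2).\tag{9}$$

### D. Rate and distortions

Put
$$a_1=\frac{\nu}{1+\sigma_1^2+\sigma_2^2},\qquad a_2=\frac{\nu}{1+\sigma_2^2},\qquad B_j=D_j^*+\frac1{u_1}.$$
Under $P_0$, the law of $U_1$ given $Z$ is $\mathcal N(a_1Z,B_1)$, and its law given $Y$ is $\mathcal N(a_2Y,B_2)$. Under $P_1$, the corresponding mean squared residuals are $B_j-2a_j\kappa+O(\epsilon^2)$.

The Gaussian maximum-entropy bound gives, under $P_1$,
$$h(U_2|Y)-h(U_2|S)\le\tfrac12\log(1+u_2D_2^*)+O(\epsilon^2),$$
$$h(U_1|Z)\le\tfrac12\log(2\pi eB_1)-\frac{a_1\kappa}{B_1}+O(\epsilon^2).$$
The conditional relative entropy of $U_1$ given $Y$ is at most $\Delta$. Therefore
$$h(U_1|Y)\ge-\mathbb E_1\log p_0(U_1|Y)-\Delta=\tfrac12\log(2\pi eB_2)-\frac{a_2\kappa}{B_2}-\Delta+O(\epsilon^2).$$
By (3), the rate (4) is at most
$$R_U+\Big(\frac{a_2}{B_2}-\frac{a_1}{B_1}\Big)\kappa+\Delta+O(\epsilon^2).\tag{10}$$
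The coefficient of $\kappa$ is positive, since $a_2>a_1>0$ and $B_2<B_1$.

Both receivers keep the linear estimates that are optimal under $P_0$. The strong receiver's estimate uses only $(U_2,Y)$, so its distortion is $D_2+O(\epsilon^2)$. The weak receiver uses $cU_1+(1-c)a_1Z$ with $c=D_1^*/B_1\in(0,1)$. Its distortion is
$$D_1+2c(1-c)a_1\kappa+O(\epsilon^2)\le D_1+O(\epsilon^2).$$
To restore both constraints, use the uncoded scheme for $(D_1/2,D_2/2)$ on a fraction $O(\epsilon^2)$ of the block. This adds $O(\epsilon^2)$ to the rate.

By (7), (9) and (10), there are constants $c_1,c_2>0$ with
$$R^*\le R_U-c_1\epsilon\beta+c_2\epsilon^2+2e^{-vt^2}.$$
Choosing $\epsilon=c_1\beta/(2c_2)$ and using (8) gives
$$R^*\le R_U-\frac{c_1^2}{4c_2}\,e^{-v_0t^2-O(t)}+2e^{-vt^2}.$$
By (5), the right side is less than $R_U$ for large $t$. ∎

## VI. Proof of Corollary 1

The sources, noises and distortions are rotation invariant. By the singular value decomposition of $B$, we may assume $X_i=\sqrt{P_i}\,T_i$, where the $P_i$ average at most $P$. Put $w=1-\nu^2$, $n_1=\sigma_1^2+\sigma_2^2$, $n_2=\sigma_2^2$, and
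$$b_j(x)=\frac{wx+n_j}{x+n_j},\qquad \Gamma(x)=\frac1{b_2(x)}-\frac1{b_1(x)}=\frac{\nu^2\sigma_1^2x}{(wx+n_1)(wx+n_2)}.$$
Note that $b_j(P)=D_j^*$.

Gaussian regression gives $Y_i=c_iS_i+c_i'Z_i+E_i$. The $E_i$ are mutually independent and independent of $(S^n,Z^n)$, and $c_i^2/\operatorname{Var}(E_i)=\Gamma(P_i)$. Let $d_i$ be the weak receiver's distortion in coordinate $i$. The maximum-entropy bound gives
$$\begin{aligned}
nR&\ge I(M;S^n|Z^n)=h(S^n|Z^n)-h(S^n|M,Y^n)-I(S^n;Y^n|M,Z^n)\\
&\ge\frac12\sum_{i=1}^n\Big[\log\frac{b_1(P_i)}{D_2}-\log\big(1+d_i\Gamma(P_i)\big)\Big].
\end{aligned}\tag{11}$$
The function $\log b_1$ is convex and decreasing, so its average is at least $\log D_1^*$.

Next,
$$\Gamma'(x)=\frac{\nu^2\sigma_1^2\,(n_1n_2-w^2x^2)}{(wx+n_1)^2(wx+n_2)^2}$$
is nonincreasing while it is nonnegative, and is negative afterwards. The first displayed hypothesis says $\Gamma'(P)\ge0$. Hence $\Gamma$ lies below its tangent at $P$, and the $\Gamma(P_i)$ average at most $\Gamma(P)$.

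Put $z=D_1\Gamma(P)\ge4$ and $m_i=\frac12\big(d_i/D_1+\Gamma(P_i)/\Gamma(P)\big)$. The $m_i$ average at most 1, and $d_i\Gamma(P_i)\le zm_i^2$. The function $\log(1+zm^2)$ is convex on $[0,z^{-1/2}]$ and concave afterwards. Its tangent at $m=1$ has intercept $\log(1+z)-2z/(1+z)>0$, so the function lies below this tangent on $[0,\infty)$.

The last logarithm in (11) therefore averages at most $\log(1+z)$, and (3) gives $R\ge R_U$. A vanishing slack in the distortions does not affect this bound. Theorem 1 completes the proof. ∎

## VII. Proof of Theorem 2

### A. A reformulation

A *test pair of order $k$* is a chain $U-S^k-T^k-V$ with $U\in\{0,1\}^k$ and $V$ finite. Its distortion, helper rate and gain are
$$d=\tfrac1k\mathbb E\,d_H(S^k,U),\qquad a=\tfrac1kI(T^k;V|U),\qquad g=\tfrac1kI(S^k;V|U).$$
The support lemma [20] bounds $|\mathcal V|$, so these triples form a compact set.

Let $G_k(D,r)$ be the largest average of $g$ over finite mixtures of such pairs whose averages satisfy $d\le D$ and $a\le r$. It is concave, nondecreasing and upper semicontinuous, with $0\le G_k(D,r)\le r$. Taking products shows $G_k\le G_{jk}$. Hence $G=\sup_kG_k$ is also concave and nondecreasing.

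**Lemma 1.** *For any discrete degraded channel, with $r_1=\rho C_1$,*
$$\log2-G_k\big(D_1+\sqrt{kr_1},\,r\big)-r_1\le R^{(k)}\le\log2-G_k(D_1,r).$$

Appendix A proves this lemma and part 1 of the theorem. The lemma implies $R_{Se}\le\log2-G(D_1,r)$. For parts 2 and 3 it therefore suffices to show $G(D_1,r)>G_k(D_1,r)$. The claim for small $\rho C_1$ then follows from the continuity of $G_k$ at interior points.

From now on, $S$ and $T$ denote the blocks. For multipliers $\lambda,\mu$, put $L=g-\mu a-\lambda d$. The Markov chain gives
$$kL=I(S;V)-\mu I(T;V)-(1-\mu)I(U;V)-k\lambda d.\tag{12}$$

### B. Improving a test pair

**Lemma 2.** *Let $0\le\mu<1$. If all entries of $P_{U|S}$ and $P_{V|T}$ are positive and $I(U;V)>0$, then some test pair of higher order has strictly larger $L$.*

*Proof.* **The dither.** Let $\xi(T)=\pm1$ according to the first bit of $T$. We claim that some function $\zeta(U,S)$ satisfies
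$$A:=\mathbb E[\zeta\xi]>B:=\big\|\mathbb E[\zeta|U,V]\big\|.\tag{13}$$

Suppose not. Then $\mathbb E[\zeta|U,V]\mapsto\mathbb E[\zeta\xi]$ is a well-defined linear functional of norm at most 1. So there is $\omega(U,V)$ with $\|\omega\|\le1$ and $\mathbb E[\zeta\xi]=\mathbb E[\zeta\omega]$ for every $\zeta$. Since $P_{US}$ is positive,
$$\sum_tP(t|s)\Big[\xi(t)-\sum_vP(v|t)\,\omega(u,v)\Big]=0\quad\text{for all }u,s.$$
The matrix $P_{T|S}$ is invertible, so $\mathbb E[\omega|U,T]=\xi$. Hence $\|\omega-\xi\|^2=\|\omega\|^2-1\le0$. By positivity, $\omega(u,v)=\xi(t)$ for all $(u,t,v)$. This is impossible because $\xi$ is not constant, and (13) follows.

**The correlation.** Let $\imath(u,v)=\log\frac{P(u,v)}{P(u)P(v)}$. Since $U$ and $V$ are dependent, some mixed difference
$$\imath(u,v)-\imath(u',v)-\imath(u,v')+\imath(u',v')$$
is nonzero. Set
$$\phi_1=\frac{\mathbf 1\{U=u\}-\mathbf 1\{U=u'\}}{P(U|S)},\qquad \phi_2=c\,\frac{\mathbf 1\{V=v\}-\mathbf 1\{V=v'\}}{P(V|T)}.$$
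Then $\mathbb E[\phi_1|S]=\mathbb E[\phi_2|T]=\mathbb E[\phi_1\phi_2]=0$. Choose $c$ so that $\mathbb E[\phi_1\phi_2\,\imath]=-1$.

**The perturbation.** Take independent copies of the test pair, indexed by $0,\dots,m$, and write the combined variables in bold. Define
$$f_1=\phi_1(U_0,S_0)\prod_{i=1}^m\zeta(U_i,S_i),\qquad f_2=\phi_2(V_0,T_0)\prod_{i=1}^m\xi(T_i).$$
These satisfy $\mathbb E[f_1|\mathbf S]=\mathbb E[f_2|\mathbf T]=0$. Information density adds over the copies, so
$$\mathbb E[f_1f_2\,\imath(\mathbf U,\mathbf V)]=-A^m,\qquad \big\|\mathbb E[f_1|\mathbf U,\mathbf V]\big\|\le\|\phi_1\|B^m,\qquad\|f_2\|=\|\phi_2\|.$$
Multiply the two test channels by $1+xf_1$ and $1+yf_2$, where $|xf_1|,|yf_2|<1$. This gives a test pair of order $(m+1)k$, whose quantities we mark with primes.

For any two of the variables, say $J$ and $K$,
$$I'(J;K)=\mathbb E'[\imath(J,K)]+D(P'_{JK}\|P_{JK})-D(P'_J\|P_J)-D(P'_K\|P_K),$$
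where $\imath$ is the unperturbed information density. Apply data processing and the $\chi^2$ bound. Up to terms linear in $(x,y)$:

- $I(\mathbf S;\mathbf V)$ does not decrease.
- $I(\mathbf T;\mathbf V)$ increases by at most $y^2\|\phi_2\|^2$.
- $I(\mathbf U;\mathbf V)$ increases by at most $-xyA^m+2x^2\|\phi_1\|^2B^{2m}+8y^2\|\phi_2\|^2$.

The last bound uses $P'_{\mathbf{UV}}/P_{\mathbf{UV}}-1=\mathbb E[xf_1+yf_2(1+xf_1)\,|\,\mathbf U,\mathbf V]$. The distortion changes linearly in $x$. By (12), for some linear form $\ell$,
$$(m+1)k(L'-L)\ge\ell(x,y)+(1-\mu)A^mxy-2\|\phi_1\|^2B^{2m}x^2-9\|\phi_2\|^2y^2.$$
By (13), for large $m$ we have $(1-\mu)^2A^{2m}>72\|\phi_1\|^2\|\phi_2\|^2B^{2m}$. The quadratic part is then positive at arbitrarily small points $(x,y)$. Replacing $(x,y)$ by $(-x,-y)$ if necessary makes $\ell\ge0$. Thus $L'>L$. ∎

### C. Consequences of tightness

Let $0<r<r^*$, and suppose for a contradiction that $G(D_1,r)=G_k(D_1,r)$. Take a supergradient $(\lambda,\mu)\ge0$ of $G$ at this point. Every test pair of every order satisfies
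$$L\le L^*:=G(D_1,r)-\mu r-\lambda D_1.\tag{14}$$
Fix a mixture attaining $G_k(D_1,r)$. Each of its components has $L=L^*$. Its average distortion equals $D_1$ if $\lambda>0$, and its average helper rate equals $r$ if $\mu>0$.

**We have $\mu<1$.** Since $G(D_1,0)=0$, we have $G(D_1,r)\ge\mu r$. If $\mu\ge1$, every component must have $k(a-g)=I(T;V|S)=0$. As $P_{ST}$ is positive, $V$ is then independent of $T$, so $g=0$. This contradicts $G(D_1,r)\ge r>0$.

**We have $\mu>0$.** Put $q=p*D_1$ and $g^*=h_b(q)-h_b(p)>0$. Let $W_q$ be the $k$-fold binary symmetric channel with crossover probability $q$. Expanding $kg=H(T|U)-kh_b(p)-I(S;T|U,V)$ gives
$$g=g^*+(d-D_1)(1-2p)\log\frac{1-q}{q}-\delta,\tag{15}$$
where
$$k\delta=D(P_{T|U}\|W_q\,|\,P_U)+I(S;T|U,V)\ge0.$$

Suppose the divergence vanishes. Since $T$ is uniform and $W_q,W_p$ are invertible, $U$ is uniform and $P_{S|U}=W_{D_1}$. If also $I(S;T|U,V)=0$, then $V$ determines $T$, because distinct $t$ give distinct posteriors $P_{S|U=u,T=t}$. Thus $\delta=0$ forces $(d,a,g)=(D_1,r^*,g^*)$, and $V=T$ attains this triple.

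Since $r<r^*$, some component has $\delta>0$. By (15), $G(D_1,r)<g^*$. Applying (14) to the triple $(D_1,r^*,g^*)$ gives
$$0<g^*-G(D_1,r)\le\mu(r^*-r).\tag{16}$$

**Every component has a positive $P_{V|T}$**, once unused values of $V$ are deleted. To see this, replace $P_{V|T}$ by $(1-\epsilon)P_{V|T}+\epsilon P_V$. The channels $P_{V|S}$ and $P_{V|U}$ are positive, so $I(S;V)$ and $I(U;V)$ change by $O(\epsilon)$. A zero entry of $P_{V|T}$ would make $I(T;V)$ fall by order $\epsilon\log(1/\epsilon)$. As $\mu>0$, this would violate (14).

By Lemma 2, it now suffices to find one component with a positive $P_{U|S}$ and $I(U;V)>0$.

### D. Part 3

The divergence in $\delta$ is continuous on the compact set of channels $P_{U|S}$ and vanishes only at $W_{D_1}$. There, $P_{US}$ is positive and invertible, and $I(S;T|U)=kg^*$. Hence some $\eta\in(0,g^*/2)$ has the following property: if $\delta\le\eta$, then $P_{US}$ is positive and invertible, and $I(S;T|U)>k\eta$.

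Let $r^*-\eta<r<r^*$. By (15) and (16), some component has $\delta\le\eta$. If its $U$ and $V$ were independent, invertibility of $P_{T|U}$ would make $V$ independent of $T$. Then $k\delta\ge I(S;T|U)>k\eta$, which is false. Lemma 2 therefore applies to this component and contradicts (14).

### E. Part 2

Let $k=1$. Write bits as $\pm1$, and put $\nu=1-2p$ and
$$\Psi(x)=\log2-h_b\Big(\frac{1+x}2\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$
For a component, write $\mathbb E[U|S]=\alpha+\beta S$ with $|\alpha|+|\beta|\le1$, and let $Q=\mathbb E[T|V]$. Then $d=(1-\beta)/2$ and
$$I(T;V)=\mathbb E\Psi(Q),\qquad I(S;V)=\mathbb E\Psi(\nu Q),\qquad I(U;V)=\mathbb E\Psi(\alpha+\beta\nu Q)-\Psi(\alpha).$$

**We have $\lambda>0$.** Suppose $\lambda=0$. Every component has $I(U;V)=0$, since otherwise a constant $U$ would increase $L$. Some component has $\beta>0$ because $D_1<1/2$. It must have $Q\equiv0$, so $L^*=0$.

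Another component has $Q\not\equiv0$, because the average helper rate is $r>0$. For it, $\mathbb E\Psi(\nu Q)=\mu\,\mathbb E\Psi(Q)$. Since $\Psi(\nu x)<\nu^2\Psi(x)$ for $x\ne0$, we get $\mu<\nu^2$. But then a constant $U$ and $Q=\pm\epsilon$ give $L=(\nu^2-\mu)\epsilon^2/2+O(\epsilon^4)>0$, contradicting (14).

**Choice of a component.** The average distortion equals $D_1$, so some component has $\beta\le1-2D_1$. For this component:

- $Q\not\equiv0$, since otherwise taking $U=S$ increases $L$.
- $\beta\ge0$, since otherwise flipping $U$ increases $L$.
- $\beta\ne0$, since otherwise moving to $\alpha=0$ and a small $\beta>0$ gains $\lambda\beta/2$ and loses $O(\beta^2)$.

In particular, $I(U;V)>0$.

**Positivity.** It remains to exclude $|\alpha|=1-\beta$. By symmetry, suppose $\alpha=1-\beta$. The hypothesis on $D_1$ is equivalent to $(1-2D_1)\nu\le4D_1$, so $\beta\nu\le2\alpha$. With $F=\beta\nu Q$, we have $\mathbb EF=0$ and $F\ge-2\alpha$. Taylor's formula gives
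$$\frac{\partial}{\partial\alpha}I(U;V)=\mathbb E\Big[F^2\int_0^1(1-x)\Psi'''(\alpha+xF)\,dx\Big].$$
Since $\Psi'''$ is odd and increasing, the integral is at least
$$\int_0^1(1-x)\Psi'''\big(\alpha(1-2x)\big)\,dx=\int_0^{1/2}(1-2x)\Psi'''\big(\alpha(1-2x)\big)\,dx>0.$$
A slight decrease of $\alpha$ is feasible. It lowers $I(U;V)$ and leaves the other terms of (12) unchanged, contradicting (14).

Hence $P_{U|S}$ is positive, and Lemma 2 contradicts (14). ∎

## Appendix A: Proofs of Lemma 1 and Part 1 of Theorem 2

*Upper bound in Lemma 1.* In Definition 2 for $(S^k,T^k)$, take $V_1$ and $W$ constant, $X$ capacity achieving, and $(U_1,U_2,V_2)=(U,S^k,V)$. The sender's rate per letter is $\log2-g$, and the helper's constraint is $a\le\rho C_2$. Convex combinations give the bound.

*Lower bound in Lemma 1.* Take any admissible auxiliaries, allowing $D_2>0$ for now. Degradedness gives $I(W;Z)+I(X;Y|W)\le C_2$. The helper's constraints then imply
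$$I(T^k;V_1)\le kr_1,\qquad I(T^k;V_2|U_1)\le kr.$$
By Fano's inequality,
$$kR\ge k\log2-I(S^k;V_2|U_1)-kr_1-kh_b(\min\{D_2,\tfrac12\}).$$

Since $I(S^k,U_1;V_1)\le kr_1$, Pinsker's inequality shows that replacing $V_1$ by an independent copy raises the weak receiver's distortion by at most $\sqrt{kr_1}$. Fixing the best value of that copy yields a function $U$ of $U_1$ with distortion at most $D_1+\sqrt{kr_1}$.

Replacing $U_1$ by $U$ increases both $I(S^k;V_2|\cdot)$ and $I(T^k;V_2|\cdot)$ by $k\Delta:=I(U_1;V_2|U)$. Concavity and $0\le G_k(D,r)\le r$ give $G_k(D,r+\Delta)\le G_k(D,r)+\Delta$. Therefore
$$R\ge\log2-G_k\big(D_1+\sqrt{k\rho C_1},\,\rho C_2\big)-\rho C_1-h_b(\min\{D_2,\tfrac12\}).$$
The right side is convex and lower semicontinuous in $(D_1,D_2,\rho)$, so the inequality passes to the closed convex hull. Setting $D_2=0$ proves the lemma.

*Part 1 of Theorem 2.* If $r=0$, lossless reconstruction requires rate $\log2$, which Lemma 1 attains.

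If $r\ge r^*$, take $V=T$ and let $U$ be the output of $S$ through a binary symmetric channel with crossover probability $D_1$. This gives $R^{(1)}\le\log2-r^*+h_b(p)$.

For the converse, $C_1=0$ makes $Z^l$ independent of the sources. The weak reconstruction $\hat S_1^n$ thus differs from $T^n$ in an expected fraction of at most $p*D_1+o(1)$ of the positions. Applying Fano's inequality to each term,
$$\begin{aligned}
nR&\ge I(M;T^n)+I(M;S^n|T^n)\\
&\ge I(\hat S_1^n;T^n)+I(M,Y^l;S^n|T^n)\\
&\ge n\big(\log2-r^*+h_b(p)-o(1)\big).
\end{aligned}$$
This matches the upper bound. ∎
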